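# How deep hard attention lets a Transformer go, and why its tokens still collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Zhang trace the depth problem of post-norm Transformers to token similarity escalation. Under a spectral condition on the attention matrix, they obtain an escalation rate that corresponds to the collapse of $n$ tokens within $O(\log n)$ layers. We give an example that shows what happens without this condition. It is the usual single-head stack of softmax attention, residual connections and layer normalization, with Gaussian weights and with polynomially large width and query–key scale. For attention strength $\alpha$, put $\gamma=\sum_{j\ge1}(2(1+\alpha^2)^j-1)^{-1}$. We prove that similarity stays near zero for $n^{\min(\gamma,1)-o(1)}$ layers and that, when $\gamma<1$, collapse is complete after $n^{\gamma+o(1)}$ layers. At the standard value $\alpha=1$ the exponent is $0.6066\ldots$, the Erdős–Borwein constant minus one. Collapse is caused by rare pairs of tokens that select the same key many times in a row. If the keys are instead drawn uniformly and independently of the tokens, collapse takes order $n$ layers.

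## 1. Introduction

Tokens passing through a randomly initialized post-norm Transformer tend to become alike. Diffuse attention produces this effect by adding almost the same vector to every token. Sharp attention adds different vectors to different tokens, so one may ask how much depth it gains. We answer this question for attention that is essentially hard.

### 1.1 Token Similarity and Collapse Depth

For $X\in\mathbb R^{n\times d}$, Yu and Zhang [15] define similarity, diversity and escalation rate by

$$
\mathbf t_{sim}(X)=\frac{\|\mathbb 1\mathbb 1^TX/n\|_F^2}{\|X\|_F^2},\qquad 
\mathbf t_{div}=1-\mathbf t_{sim},\qquad 
r(X,Y)=\frac{\mathbf t_{div}(X)}{\mathbf t_{div}(Y)} .
$$

For $Y=X+\alpha PXW$ with random $W$ and large $d$, their main theorem has the form

$$
\mathbb E[r(X,Y)]\ge 1+c\,\mathbf t_{sim}(X).\tag{1}
$$

The coefficient $c$ is positive under a condition that requires the attention matrix $P$ to contract the centered tokens. If a bound of this form holds along the network with a fixed $c$, similarity grows from $1/n$ to $1/2$ in $O(\log n)$ layers. We call the first layer with similarity at least $1/2$ the *collapse depth*.

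### 1.2 Related Works

Rank collapse was proved for pure attention in [7] and studied at initialization, with uniform attention, in [13]. Clustering under random weights is analyzed for a fixed number of tokens in [9, 14]. Hardmax dynamics with deterministic weights are treated in [1], and critical attention scaling for long contexts in [4].

Two works are closest to ours. Giorlandino and Goldt [10] use the random energy model to derive a similarity recursion for large query–key weights, letting $n\to\infty$ at fixed depth. In the hard limit, their attention step leaves similarity unchanged. Koubbi, Geshkovski and Rigollet [11, Theorem 2] derive an equation for the common overlap of equiangular tokens in a limit of small residual steps. They observe that at low temperature its drift is typically of order $1/n$. Both descriptions track a single overlap. We keep the residual step fixed and let the depth grow as a power of $n$. In this regime exceptional pairs can determine the collapse depth, which, to our knowledge, has not been computed before.

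Several ingredients come from elsewhere. For independent keys, the collision exponent $(1-c)/(1+c)$ used below is that of cross-polytope hashing [2]. The use of hypercontractivity to compare maximizers of correlated Gaussian fields follows Chatterjee [3]. Contraction in $L^r$ is a standard tool for smoothing transformations [8]. Our main task is to show that such one-layer estimates remain valid for polynomially many layers, while the keys are themselves produced by the network.

### 1.3 Contributions

- We prove a polynomial lower bound on the collapse depth for every $\alpha>0$. Escalation at the rate (1) therefore cannot be extended to all query–key scales.
- We prove a matching upper bound whenever $\gamma<1$, which includes all $\alpha\ge0.8$. The depth is then polynomially smaller than the order $n$ suggested by the drift of a typical pair.
- We show that the dependence of $P$ on $X$ changes the exponent. The informal account in [15] sets this dependence aside, and that simplification does not carry over to hard attention.

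### 1.4 Notation

We write

$$
q=\frac1{1+\alpha^2},\quad p=1-q,\quad \phi(c)=\frac{1-c}{1+c},\quad 
\gamma=\sum_{j\ge1}\phi(1-q^j)=\sum_{j\ge1}\frac1{2(1+\alpha^2)^j-1}.
$$

Note that $2/(1+c)=1+\phi(c)$. We put $\ell=\log n$ and let $\Phi$ be the standard normal distribution function. A prime on a state variable denotes its value one layer later. "With high probability" (w.h.p.) refers to $n\to\infty$ with $\alpha$ fixed. Following [15], TSE stands for token similarity escalation.

## 2. Analysis of TSE under Hard Attention

### 2.1 Transformer Architecture

We iterate the attention sub-layer, which is the subject of (1), together with its layer normalization:

$$
P_t=\operatorname{softmax}\!\big(\beta\,X_tW_q(X_tW_k)^T/\sqrt d\big),\qquad 
X_{t+1}=\mathbf{LN}(X_t+\alpha P_tX_tW).\tag{2}
$$

The softmax acts on rows, and $\mathbf{LN}$ gives each row mean zero and variance one. There is no feedforward sub-layer.

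**Assumption 2.1.** The matrices $W,W_q,W_k\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries and are drawn afresh in each layer. The input $X_0$ is the layer normalization of an independent standard Gaussian matrix. Finally, $d,\beta\ge n^{1000}$.

We have not tried to optimize the exponent $1000$.

### 2.2 How Repeated Collisions Drive TSE

#### 2.2.1 An intuitive interpretation

For large $\beta$, each token selects one key. Say that two tokens *collide* if they select the same key. A collision changes their correlation from $c$ to $qc+p$, while a choice of unrelated keys changes it to about $qc$.

Among $n$ nearly orthogonal keys, a pair with correlation $c$ collides with probability about $n^{-\phi(c)}$. After $j$ consecutive collisions, an initially orthogonal pair has correlation $1-q^j$, so each collision makes the next more likely. The probability that the run never ends is about

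$$
n^{-1}\prod_{j\ge1}n^{-\phi(1-q^j)}=n^{-1-\gamma}.
$$

Thus about $n^{1-\gamma}$ pairs merge per layer, and the tokens are used up after about $n^\gamma$ layers. Isolated collisions raise the average correlation by only about $1/n$ per layer. When $\gamma<1$, merging is the faster mechanism.

#### 2.2.2 A theoretical analysis

We first replace the network by a process with an exact recursion.

**Definition 2.2.** A *selection process* is an adapted sequence of families of unit vectors $x_1,\dots,x_n$, starting from the standard basis. Let $C$ be the current Gram matrix. Conditionally on the past, a step draws a centered Gaussian matrix $G$ with $\mathbb E[G_{ik}G_{jl}]=C_{ij}C_{kl}$. It then chooses, in any manner, indices $\pi(i)$ satisfying

$$
G_{i\pi(i)}\ge\max_kG_{ik}-n^{-100},\tag{3}
$$

and concatenates $x_i'=(\sqrt q\,x_i,\sqrt p\,x_{\pi(i)})$.

These vectors have nonnegative coordinates, and

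$$
C'_{ij}=qC_{ij}+pC_{\pi(i)\pi(j)}.\tag{4}
$$

**Lemma 2.3.** *Under Assumption 2.1, the network can be coupled with a selection process so that, w.h.p., all entries of $X_tX_t^T/d-C_t$ have modulus at most $n^{-490}$ for all $t\le n^2$.*

Since $\mathbf t_{sim}(X_t)$ is the average entry of $X_tX_t^T/d$, it suffices to study $C_t$. This leads to our main result.

**Theorem 2.4.** *Fix $\alpha>0$ and $\varepsilon>0$, and let Assumption 2.1 hold. There is $c>0$ such that, with high probability:*

*(a) $\mathbf t_{sim}(X_t)\le n^{-c}$ for all $t\le n^{\min(\gamma,1)-\varepsilon}$;*

*(b) if $\gamma<1$, then $\mathbf t_{div}(X_t)\le n^{-100}$ for all $n^{\gamma+\varepsilon}\le t\le n^2$.*

The lemma and the theorem are proved in the Appendix.

**Corollary 2.5.** *For $\alpha=1$, the collapse depth is $n^{\gamma+o(1)}$ with high probability, where*

$$
\gamma=\frac13+\frac17+\frac1{15}+\frac1{31}+\cdots=0.6066\ldots
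$$

**Remark 2.6.** Part (a) limits the coefficient in any bound of the form (1) that holds along the network. Write $s_t=\mathbf t_{sim}(X_t)$, and suppose that $r(X_t,X_{t+1})\ge1+c_ns_t$ until collapse. We have $s_{t+1}-s_t=(r-1)(1-s_{t+1})$, so $s_{t+1}\ge(1+c_n/2)s_t$ whenever $s_{t+1}\le1/2$. As $s_0\approx1/n$, this forces $c_n\le n^{-\min(\gamma,1)+o(1)}$.

## 3. Slower TSE with Token-Independent Attention

### 3.1 Uniformly Random Keys

In the first step of the selection process, the row maximizers of $G$ form a uniformly random map of $\{1,\dots,n\}$. Keeping this law in every layer removes the feedback between collisions.

**Proposition 3.1.** *Replace each $P_t$ in (2) by the $0$–$1$ matrix of an independent, uniformly random map. Then, uniformly for $t\le n^2$,*

$$
\mathbb E[\mathbf t_{div}(X_t)]=(1-1/n)(1-p/n)^t+o(1).
$$

*Proof.* The last paragraph of the proof of Lemma 2.3 reduces the claim to (4). Let $v$ be the average of $1-C_{ij}$ over all $i,j$. For $i\ne j$, the pair $(\pi(i),\pi(j))$ is uniform. Hence $\mathbb E[v'\mid C]=qv+p(1-1/n)v=(1-p/n)v$. ∎

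### 3.2 Discussion

At $\alpha=1$, computing the scores from the tokens shortens the collapse depth from order $n$ to $n^{0.6066\ldots+o(1)}$. Hard attention does not satisfy the hypothesis of [15], so the example limits extensions of that theorem without contradicting it.

Our result concerns the forward pass of a single head at initialization. A nonlinear feedforward sub-layer changes correlations on its own and is not covered. We make no claim about trainability, which very sharp attention can impair [10].

## 4. Conclusion

Hard attention postpones TSE to polynomial depth, and for $\gamma<1$ we have found the exact exponent. It is the sum of the costs of successive collisions of a single pair. We have not proved a matching upper bound for $\gamma\ge1$, where we expect depth $n^{1+o(1)}$. It also remains open whether an intermediate query–key scale can postpone collapse further.

## Appendix A. Proofs of Results in Section 2

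### A.1 Proof of Lemma 2.3

Let $\tilde x_i$ be the rows of $X_t/\sqrt d$ and let $\tilde C$ be their Gram matrix. Given the past, we can write $X_tW_q=\tilde C^{1/2}A$ and $X_tW_k=\tilde C^{1/2}B$, with independent standard Gaussian $A,B\in\mathbb R^{n\times d}$. Then $Z=AB^T(BB^T)^{-1/2}$ is a standard Gaussian $n\times n$ matrix. The network's scores, before multiplication by $\beta$, are

$$
\tilde G=\tilde C^{1/2}Z(BB^T/d)^{1/2}\tilde C^{1/2}.
$$

Set $G=C^{1/2}ZC^{1/2}$. Let $\pi(i)$ maximize row $i$ of $\tilde G$ if that choice satisfies (3), and row $i$ of $G$ otherwise. This defines a selection process.

Suppose the entries of $\tilde C-C$ are at most $n^{-490}$ in modulus. Each estimate below fails with probability $O(n^{-7})$. We have $\|\tilde C^{1/2}-C^{1/2}\|_2\le\|\tilde C-C\|_2^{1/2}\le n^{-244}$, $\|Z\|_2\le n$ and $\|BB^T/d-I\|_2\le n^{-499}$. Hence $\|\tilde G-G\|_2\le n^{-240}$, so $\pi$ maximizes the rows of $\tilde G$.

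Given $B$, the difference $\tilde G_{ik}-\tilde G_{il}$ is Gaussian with standard deviation at least $\|\tilde x_k-\tilde x_l\|/2$. By a union bound, its modulus is at least $n^{-10}\|\tilde x_k-\tilde x_l\|$ for all $i,k,l$. Consequently

$$
\Big\|\sum_k[P_t]_{ik}\tilde x_k-\tilde x_{\pi(i)}\Big\|\le n\sup_{s\ge0}se^{-\beta s/n^{10}}\le n^{-989}.
$$

Finally, let $Y=X_t+\alpha P_tX_tW$. Gaussian and chi-square tail bounds show that its row means are $O(n/\sqrt d)$ and that $YY^T/d=\tilde C+\alpha^2P_t\tilde CP_t^T+O(n/\sqrt d)$ entrywise. Thus $\tilde C$ obeys (4) up to $O(n^{-499})$. The initial error has the same order. For fixed $\pi$, the map (4) does not increase the largest entrywise error. Adding the errors and failure probabilities over $n^2$ layers proves the lemma. ∎

### A.2 Technical Lemmas

From now on we study an arbitrary selection process. One-step probabilities and expectations are conditional on the past.

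**Live tokens.** Initially all tokens are *live*. After each step, while two live tokens are within distance $n^{-60}$, we delete one from the live set and *link* it to the other. This is bookkeeping and does not affect the process. Let $R$ be the live set and $m=|R|$. Let $\sigma(i)$ be the almost surely unique maximizer of $G_{ik}$ over $k\in R$. Two live tokens *collide* if $\sigma(i)=\sigma(j)$.

A step is *regular* if, for all $i,j,k,l$,

$$
n^{-10}\|x_k-x_l\|\le|G_{ik}-G_{il}|\le n\|x_k-x_l\|,
$$

$$
|G_{ik}-G_{il}-G_{jk}+G_{jl}|\le n\|x_i-x_j\|\,\|x_k-x_l\|.
$$

A union bound shows that a step is irregular with probability $O(n^{-7})$.

**Lemma A.1.** *As long as all steps are regular:*

*(i) every token is within $n^{-59}$ of a live token;*

*(ii) $C'_{ij}=qC_{ij}+pC_{\sigma(i)\sigma(j)}+O(n^{-48})$;*

*(iii) a colliding live pair satisfies $1-C'_{ij}\le(q+n^{-50})(1-C_{ij})$.*

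*In particular, there is $L=O(\ell)$ such that no pair is still live after $L$ consecutive collisions.*

*Proof.* Let $\pi^*(i)$ maximize row $i$ over all keys. By (3) and regularity, $\|x_{\pi(i)}-x_{\pi^*(i)}\|\le n^{-90}$. If $\|x_i-x_j\|\le n^{-12}$, rows $i$ and $j$ order the keys identically, so

$$
\|x_i'-x_j'\|^2\le q\|x_i-x_j\|^2+4n^{-180}.\tag{5}
$$

Linked tokens therefore remain within $n^{-60}$, which gives (i). It follows that $G_{i\pi^*(i)}-G_{i\sigma(i)}\le n^{-58}$, and hence $\|x_{\pi(i)}-x_{\sigma(i)}\|\le2n^{-48}$. This gives (ii). It also gives (iii) for distances above $n^{-12}$, since the error in the squared distance is $O(n^{-96})$. For distances between $n^{-60}$ and $n^{-12}$, use (5). ∎

**Good states.** Put $\kappa=p^2q/8$. Fix $0<\delta\le\kappa/32$, to be decreased in A.4 and A.5. Let $h=\lceil2/\delta\rceil$, and let $b\ge8/(\delta\kappa)$ be a large constant, chosen in A.3. Implied constants may depend on these parameters. Put $m_*=\exp(\ell^{1/3})$. The estimates for good states are uniform over $m_*\le m\le n$, a range in which $\ell^{O(\log\ell)}=m^{o(1)}$.

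Live tokens $i,j$, possibly equal, are *neighbors* if $C_{ij}\ge\ell^{-2}$. A pair of distinct live tokens is

- *near* if $C_{ij}\ge1-2\kappa/p$;
- *tight* if $C_{ij}\ge1-\kappa$;
- *lucky* in a step if $\sigma(i)$ and $\sigma(j)$ are neighbors.

A pair that is not tight has $\phi(C_{ij})\ge\kappa/2$. A pair that is not near has $\phi(C_{ij})\ge\kappa$.

Sums over tokens now run over $R$. Let $\bar C=m^{-2}\sum_{i,j}C_{ij}$ and $D_i=\sum_jC_{ij}^b$. A state is *good* if

- **(G1)** $\bar C\le m^{-\delta}$;
- **(G2)** $D_i\le m^\delta$ for all $i\in R$;
- **(G3)** there are at most $m^{1-\kappa/8}$ near pairs.

The initial state is good. In a good state, every token has at most $\ell^{2b}m^\delta\le m^{2\delta}$ neighbors. Let $U$ be the set of live tokens that belong to no near pair.

We use two published inequalities.

*Gaussian Hölder inequality* [5, Theorem 1]. Let centered jointly Gaussian vectors $g_i$ have joint covariance $T\preceq\operatorname{diag}(\nu_iT_{ii})$. Then $\mathbb E\prod_if_i(g_i)\le\prod_i\|f_i(g_i)\|_{\nu_i}$ for nonnegative $f_i$. By diagonal dominance, this applies to any set $I$ of rows of $G$, with $\nu_i=\sum_{j\in I}C_{ij}$.

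*Normal comparison* [6]. For jointly Gaussian standard variables $g_1,\dots,g_m$ with correlations $C_{kl}\ge0$,

$$
\big|\mathbb P(\max_kg_k\le s)-\Phi(s)^m\big|\le\tfrac14\sum_{k<l}C_{kl}\,e^{-s^2/(1+C_{kl})}.
$$

**Lemma A.2.** *In a good state, $w_k:=\mathbb P(\sigma(i)=k)\le(1+o(1))/m$ for every $k\in R$. Consequently, for a set $I\subset R$ of bounded size and any keys $k_i$,*

$$
\mathbb P(\sigma(i)=k_i\text{ for all }i\in I)\le(1+o(1))\prod_{i\in I}m^{-1/\nu_i},\qquad \nu_i=\sum_{j\in I}C_{ij}.\tag{6}
$$

*Non-neighbors may be omitted from $\nu_i$. Also, $\mathbb P(\sigma(i)\notin U)\le4m^{-\kappa/8}$.*

*Proof.* Let $g=(G_{ik})_{k\in R}$ and $F(s)=\mathbb P(\max g\le s)$. Since correlations are nonnegative, $\mathbb P(g_l\le s\ \forall l\ne k\mid g_k=v)$ is nonincreasing in $v$. Integrating over $v\le s$ shows that its value at $v=s$ is at most $F(s)/\Phi(s)$. Define $s(z)$ by $\Phi(s(z))^m=\exp(-e^z)$. Then

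$$
w_k\le\int F(s)\frac{\Phi'(s)}{\Phi(s)}\,ds=\frac1m\int e^zF(s(z))\,dz.\tag{7}
$$

Split the pairs into non-neighbors, neighbors that are not near, and near pairs. This gives

$$
\sum_{k<l}C_{kl}\,m^{-1-\phi(C_{kl})}\le2m^{-\delta}+m^{2\delta-\kappa}+m^{-\kappa/8}.
$$

For fixed $z$ we have $e^{-s(z)^2/2}=O(\sqrt{\log m}/m)$. By normal comparison, the last integrand in (7) converges to $e^{z-e^z}$, whose integral is one.

To pass to the limit, we show that this integrand is log-concave. The ratio $\Phi(s)/\Phi'(s)=\int_0^\infty e^{sv-v^2/2}dv$ is log-convex. Marginals of log-concave functions are log-concave [12], so both $F$ and $-\log\Phi(s)=\int_s^\infty\Phi'/\Phi$ are log-concave. Thus $z$ is a decreasing concave function of $s$, and its inverse $s(z)$ is concave. As $F$ is nondecreasing, $\log F(s(z))$ is concave.

Convergence at $z=0$ and $z=1$ now gives a common exponentially decaying bound for $z\ge1$. For $z\le1$, use the bound $e^z$. Dominated convergence proves the estimate for $w_k$. The other claims follow from Gaussian Hölder, the relation $m^{\ell^{-2}}\to1$, and (G3). ∎

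**Lemma A.3.** *In a good state, a live pair $i,j$ with $C_{ij}=c$ satisfies:*

*(i) $\mathbb P(\text{lucky})\le4m^{2\delta-\phi(c)}$;*

*(ii) $\mathbb E\,C_{\sigma(i)\sigma(j)}\le(2m^{-\delta})^{\phi(c)}$;*

*(iii) $\mathbb P(\text{collision})\ge\ell^{-2}m^{-\phi(c)}$;*

*(iv) $\mathbb P(\text{collision})\ge1-1/\ell$ if $1-c\le\ell^{-7}$.*

*Proof.* (i) Sum (6) over the at most $m^{1+2\delta}$ ordered pairs of neighbors.

(ii) Let $f_a\ge0$ be coordinate $a$ of $x_{\sigma(i)}$, and write $\phi=\phi(c)$. Gaussian Hölder and interpolation bound the expectation by

$$
\sum_a\|f_a\|_{1+c}^2\le\Big(\sum_a\|f_a\|_1^2\Big)^{\phi}\Big(\sum_a\|f_a\|_2^2\Big)^{1-\phi}=\Big(\sum_{k,l}w_kw_lC_{kl}\Big)^\phi\le(2\bar C)^\phi .
$$

(iii) Let $u=\sqrt{2\log m}$ and $k\in U$. Write $G_{ik},G_{jk}=aZ_1\pm\sqrt{1-a^2}Z_2$, where $a^2=(1+c)/2$ and $Z_1,Z_2$ are independent standard normals. Both scores are at least $u$ if $Z_1\ge u/a+1/u$ and $|Z_2|\le1/u$. This event has probability $\Omega(u^{-2}m^{-1-\phi(c)})$.

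Given these two scores, with $G_{ik}=s\ge u$, the score $G_{il}$ has law $\mathcal N(C_{kl}s,1-C_{kl}^2)$. The probability that another live key beats $k$ in row $i$ is therefore at most

$$
\sum_{l\ne k}\Big(1-\Phi\big(u\sqrt{\phi(C_{kl})}\big)\Big)\le O(1/u)+m^{2\delta-\kappa}=o(1).
$$

The two terms account for non-neighbors and neighbors of $k$. The same holds in row $j$. Summing over $k\in U$ proves (iii).

(iv) Let $g=(G_{ik})_{k\in R}$ and $\zeta=\ell^{-2}$, and let $A_k$ be the set of score vectors maximized at $k$. If $k\in U$, then $k$ wins by at least $\kappa\zeta$ on the shifted set $A_k+\zeta(C_{lk})_{l\in R}$. By Gaussian change of measure, this set has probability $\mathbb E[1_{A_k}e^{-\zeta g_k-\zeta^2/2}]$. Summing over $k\in U$, row $i$ has such a winning margin with probability at least

$$
\mathbb P(\sigma(i)\in U)-\zeta\,\mathbb E|\max g|-\zeta^2/2=1-O(\ell^{-3/2}).
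$$

Except with probability $2ne^{-\ell^2/2}$, rows $i$ and $j$ differ entrywise by at most $2\ell^{-5/2}=o(\zeta)$. They then have the same winner. ∎

**Lemma A.4.** *Let $S_i=\sum_jC_{\sigma(i)\sigma(j)}^b$. In a good state and for large $n$,*

$$
\mathbb E\sum_iS_i^h\le K_h(1-\kappa)^{-bh}\sum_iD_i^h,
$$

*where $K_h$ depends only on $h$.*

*Proof.* Write $\langle D^a\rangle=m^{-1}\sum_iD_i^a$, and recall that $\langle D^a\rangle\langle D^{a'}\rangle\le\langle D^{a+a'}\rangle$ for $a,a'\ge0$. The left side is the sum, over tuples $(i_0,\dots,i_h)$, of $\mathbb EQ$, where $Q=\prod_{a=1}^hC^b_{\sigma(i_0)\sigma(i_a)}$.

Join two positions of a tuple when their tokens are neighbors. Fix the resulting graph, and let $s$ be its number of components. The number of tuples with this graph in which every edge has correlation at least $x$ is at most

$$
O_h(1)\,x^{-bh}m^s\langle D^{h+1-s}\rangle.\tag{8}
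$$

To see this, explore each component from a token $i$ with the largest $D_i$ in that component. Each further token has at most $x^{-b}D_i$ choices.

Suppose first that all edges have correlation at least $1-\kappa$. Keep one position from each component, including position $0$, and bound the other factors of $Q$ by one. By (6), $\mathbb EQ\le2m^{1-s}\langle D^{s-1}\rangle$. Multiplying by (8) with $x=1-\kappa$ gives the required bound.

Otherwise some edge has correlation below $1-\kappa$. Let $I$ consist of its endpoints and one position from each other component. By (6), any prescribed keys for these $s+1$ tokens have probability $O(m^{-s-\kappa/2})$. Since $Q\le\sum_k\prod_{a\in I}C^b_{k\sigma(i_a)}$,

$$
\mathbb EQ=O(m^{-s-\kappa/2})\sum_kD_k^{s+1}=O(m^{1-s+2\delta-\kappa/2})\langle D^{s-1}\rangle .
$$

Multiplying by (8) with $x=\ell^{-2}$ gives $o(\sum_iD_i^h)$. ∎

### A.3 Good States Persist

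A live pair is *fresh* in a step if it is not tight before the step and $C'_{ij}\ge1-2\kappa/p$. By Lemma A.1(ii) and the choice of $\kappa$, while the steps are regular a fresh pair satisfies

$$
\tfrac12\le C_{ij}<1-\kappa,\qquad C_{\sigma(i)\sigma(j)}\ge\tfrac12 .\tag{9}
$$

Put $\Delta=L\lceil\ell\rceil$. An *accident* occurs at time $t+1$ in any of three cases:

- the step from $t$ is irregular;
- that step has more than $m_t^{1-\kappa/4}$ fresh pairs;
- some live pair has been tight at the last $\Delta+1$ times.

Let $\tau_0$ be a stopping time no later than the first time with $m_t<m_*$. Let $\tau$ be the first time at which $\tau_0$ is reached, an accident occurs, or the state is not good.

**Proposition A.5.** *Suppose that*

$$
\mathcal E:=\mathbb E\sum_{t<\tau}m_t^{4\delta-1}=o(1).\tag{10}
$$

*Then w.h.p. no accident occurs up to time $\tau$ and the state at time $\tau$ is good. In particular, $\tau=\tau_0$ w.h.p.*

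*Proof.* Note that $\mathbb E\tau\le n\mathcal E$. Let $\mathcal A_t$ be the event that $t\le\tau$ and no accident has occurred up to time $t$. Thus $\mathcal A_{t+1}\subset\{t<\tau\}\subset\mathcal A_t$.

*Step 1: accidents.* An irregular step occurs by time $\tau$ with probability $O(n^{-7}\mathbb E\tau)=o(1)$.

Call a live pair a *candidate* if $1/2\le C_{ij}<1-\kappa$. By (9), fresh pairs are lucky candidates. There are at most $m^{1+2\delta}$ candidates. Say that two candidates conflict if an endpoint of one is a neighbor of an endpoint of the other. Each conflicts with at most $2m^{4\delta}$ candidates.

By (6), any $s$ candidates without mutual conflicts are all lucky with probability $O(m^{(2\delta-\kappa/2)s})$. Let $N$ count the lucky candidates, and let $u=\lceil8/\kappa\rceil$. Extracting a maximal conflict-free subfamily from each $u$-tuple gives

$$
\mathbb EN^u=O\Big(\sum_{s\le u}m^{(1+4\delta-\kappa/2)s}m^{4\delta(u-s)}\Big)=O(m^{(1-3\kappa/8)u}).
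$$

Hence $\mathbb P(N>m^{1-\kappa/4})=O(1/m)$. By (10), accidents of the second kind have total probability $o(1)$.

Suppose a tight pair $i,j$ stays tight through a regular step without colliding. By Lemma A.1(ii), its two keys form a near pair, so $\sigma(i)\notin U$. If the pair is to remain live and tight, this must happen in every block of $L$ steps. Before $\tau$, each block has conditional probability at most $4Lm_*^{-\kappa/8}\le e^{-10}$ of containing such a step. Summing over pairs and starting times, a third-kind accident with all steps regular has probability at most $n^2\cdot n^{-10}\,\mathbb E\tau=o(1)$.

*Step 2: condition (G3).* Every deletion uses a different tight or fresh pair. On $\mathcal A_{t+1}$ we therefore have

$$
m_{t+1}\ge(1-2m_t^{-\kappa/8})m_t.\tag{11}
$$

So $m$ changes by a factor $1-o(1)$ over $\Delta+1$ steps. On $\mathcal A_t$, every tight pair was fresh in one of the last $\Delta$ steps, and every near pair in one of the last $\Delta+1$ steps. There are thus at most $(\Delta+1)(2m_t)^{1-\kappa/4}\le m_t^{1-\kappa/8}$ near pairs.

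*Step 3: condition (G2).* Let $H_i$ count the tight partners of $i$, and put

$$
B_i=\sum_{j:\,C_{ij}<1-\kappa}C_{ij}^b\,1\{C_{\sigma(i)\sigma(j)}\ge m^{-1/b}/2\}.
$$

By Lemma A.3(ii) and Markov's inequality, each indicator has mean at most $2m^{1/b}(2m^{-\delta})^{\kappa/2}\le m^{-\delta\kappa/4}$. Since $B_i\le D_i$,

$$
\mathbb EB_i^h\le m^{-\delta\kappa/4}D_i^h.\tag{12}
$$

Let $\lambda=1-\min(p,q)/2$, so that $\lambda<1-\kappa$. For $c,z\ge0$, either $qc+pz\le\lambda\max(c,z)$ or $c/2<z<2c$. In the second case $(qc+pz)^b\le2^bc^b$, and either $z\ge m^{-1/b}/2$ or $c^b<1/m$. Apply this with $c=C_{ij}$ and $z=C_{\sigma(i)\sigma(j)}$ to the pairs that are not tight. In a regular step we obtain

$$
D_i'\le\lambda^bD_i+\lambda^bS_i+2^bB_i+H_i+(2^b+2).
$$

Choose $b$ so large that $5^h(1+K_h)(\lambda/(1-\kappa))^{bh}\le1/4$, and let $\Psi=\sum_iD_i^h$. Lemma A.4 and (12) give

$$
\mathbb E[\Psi'1_{\rm regular}]\le\tfrac13\Psi+O\Big(m+\sum_iH_i^h\Big).\tag{13}
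$$

By (9), token $i$ belongs to at most $2^bB_i$ fresh pairs in a step. Hence, for $t<\tau$,

$$
H_i(t)^h\le(2^b\Delta)^h\sum_{s=\max(0,t-\Delta)}^{t-1}B_i(s)^h .
$$

Let $\Sigma=\sum_t\mathbb E[1_{\mathcal A_t}m_t^{-2}\Psi_t]$, which is finite because $\mathbb E\tau<\infty$. Multiply (13) by $1_{t<\tau}m_t^{-2}$, sum over $t$, and use (11) and (12). The result is

$$
\Sigma\le n^{-1}+\big(\tfrac12+O(\Delta^{h+1}m_*^{-\delta\kappa/4})\big)\Sigma+O(\mathcal E).
$$

Thus $\Sigma=o(1)$. A failure of (G2) implies $\Psi>m^{\delta h}\ge m^2$. It therefore occurs at $\tau$, without an accident, with probability at most $\Sigma$.

*Step 4: condition (G1).* Let $r=1+\delta$, and let $\rho\in[0,1]$ minimize $m^{-2}\sum_{i,j}|C_{ij}-\rho|^r$. Call the minimum $V$. Let $V^+=m^{-2}\sum_{i,j}|C'_{ij}-\rho|^r$, with the sum over the tokens that are live before the step.

Let $Z_1,Z_2$ be independent copies of $C_{ij}-\rho$ for uniform $(i,j)\in R^2$. Conditioning on $Z_2$ and using the minimality of $\rho$ gives $\|Z_1-Z_2\|_r\ge\|Z_1\|_r=\|Z_2\|_r$. By uniform convexity of $L^r$, there is $\lambda_1<1$, depending only on $r$ and $p$, with $\mathbb E|qZ_1+pZ_2|^r\le\lambda_1V$.

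For non-neighbors $i,j$, inequality (6) bounds the law of $(\sigma(i),\sigma(j))$ by $1+o(1)$ times the uniform law. Neighbors make up at most a fraction $m^{2\delta-1}$ of all ordered pairs. Therefore

$$
\mathbb E[V^+1_{\rm regular}]\le(\lambda_1+o(1))V+2m^{2\delta-1}.
$$

On $\mathcal A_{t+1}$, inequality (11) gives $V_{t+1}\le(1+o(1))V_t^+$. Also $V_0\le1/n$. Multiplying by the nonincreasing weights $m_t^{2\delta}$ and summing yields

$$
\sum_t\mathbb E\big[m_t^{2\delta}(1_{t<\tau}V_t+1_{\mathcal A_{t+1}}V_t^+)\big]=O(\mathcal E).\tag{14}
$$

On $\mathcal A_{t+1}$ we have $|\bar C_t-\rho|\le V_t^{1/r}$ and $|\bar C_{t+1}-\rho|\le2(V_t^+)^{1/r}$. Moreover, $v^{1/r}\le m^\delta(v+1/m)$ for all $v\ge0$. If there is no accident up to $\tau$, it follows that

$$
m_\tau^\delta\bar C_\tau\le n^{\delta-1}+3\sum_{t<\tau}m_t^{2\delta}(V_t+V_t^++1/m_t).
$$

By (10) and (14), the expectation of the right side on this event is $o(1)$. Markov's inequality completes the proof. ∎

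### A.4 Proof of Theorem 2.4(a)

We may assume $\varepsilon<\min(\gamma,1)$. Put $T=\lfloor n^{\min(\gamma,1)-\varepsilon}\rfloor$. Choose $J$ large and then $\eta>0$ small, so that the levels $a_j=1-q^j+\eta$ satisfy

$$
a_J<1,\qquad \sum_{j=1}^J\phi(a_j)>\gamma-\varepsilon/4 .
$$

Take $\delta$ with $2\delta<\phi(a_J)$ and $2(J+1)\delta\le\varepsilon/4$. Let $\tau_0$ be the smaller of $T$ and the first time with $m_t<n/2$. Then $\mathcal E\le2Tn^{4\delta-1}=o(1)$, so Proposition A.5 applies.

For $1\le j\le J$, call $(a_{j-1},a_j]$ the $j$-th band. Let $N_j$ be the expected total time that live pairs spend in this band before $\tau$. Let $M_j$ be the expected number of these visits that are followed by a lucky step. The bound on the number of neighbors and Lemma A.3(i) give

$$
N_1\le Tn^{1+2\delta},\qquad M_j\le8n^{2\delta-\phi(a_j)}N_j.\tag{15}
$$

By (4) and $qa_{j-1}+p\le a_j$, no band can be skipped on the way up. A regular step that is not lucky decreases any correlation above $\eta$ by at least $p\eta/2$. A stay in a band with $u$ lucky steps therefore lasts $O(u+1)$ steps.

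For $j\ge2$, a stay begins either with a lucky step from band $j-1$ or with an entry from above. Each entry from above is preceded by its own lucky upward exit from band $j$. Hence $N_j=O(M_{j-1}+M_j)$. Since $M_j=o(N_j)$ by (15), we get $N_j=O(M_{j-1})$. Iterating,

$$
M_J=O\big(Tn^{1+2(J+1)\delta-\sum_{j=1}^J\phi(a_j)}\big)=O(n^{1-\varepsilon/2}).
$$

In the absence of accidents, each deletion requires a different pair to have left band $J$ by a lucky step. So w.h.p. $n-m_\tau\le n^{1-\varepsilon/3}$. Together with Proposition A.5, this shows that w.h.p. $\tau=T$ and all states up to time $T$ are good. By Lemma 2.3, for every $t\le T$,

$$
\mathbf t_{sim}(X_t)\le\bar C_t+\frac{2(n-m_t)}n+n^{-490}\le2n^{-\delta}+3n^{-\varepsilon/3}.\qquad∎
$$

### A.5 Proof of Theorem 2.4(b)

Take $\delta<\min(\varepsilon/7,(1-\gamma)/10)$. Let $\tau_0$ be the first time with $m_t<m_*$, and put $\hat m_t=m_t1_{t<\tau}$.

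*Step 1: the rate of merging.* We claim that, conditionally on the past at a time $t<\tau$,

$$
\mathbb E[\hat m_t-\hat m_{t+L}]\ge m^{1-\gamma-6\delta},\qquad m=m_t.\tag{16}
$$

For a live token $i$, let $Y_i$ count the non-neighbors that collide with $i$ in the next step. Lemma A.3(iii) gives $\mathbb EY_i\ge\ell^{-2}/2$. In $\mathbb EY_i^2$, inequality (6) shows that two partners that are neighbors of each other contribute $O(1/m)$, and any other two contribute $O(1/m^2)$. Thus $\mathbb EY_i^2=O(m^{2\delta})$, and Cauchy–Schwarz gives $\mathbb P(Y_i>0)\ge m^{-3\delta}$.

For each $i$ with $Y_i>0$, choose one such partner. Say that $i$ *succeeds* if, by time $t+L$, either $i$ or its partner has been deleted, or $\tau$ has occurred.

Suppose that the pair has collided $j\ge1$ times in a row without yet succeeding. By Lemmas A.1(iii) and A.3, it collides again with probability at least $\frac12\ell^{-2}m^{-\phi(1-q^j)}$. Once $j$ exceeds a constant multiple of $\log\ell$, the probability is at least $1-1/\ell$. After $L$ collisions, success is certain. Given $Y_i>0$, the success probability is therefore at least

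$$
\ell^{-O(\log\ell)}\,m^{-\gamma}(1-1/\ell)^L=m^{-\gamma-o(1)} .
$$

The expected number of successes is thus at least $m^{1-\gamma-3\delta-o(1)}$.

On the other hand, there are at most $2m^{2\delta}(\hat m_t-\hat m_{t+L})$ successes. This is immediate if $\tau\le t+L$. Otherwise the state at time $t+1$ is good. Tokens with the same partner selected the same key, so those still live at time $t+1$ are mutual neighbors. Each deleted token therefore accounts for at most $1+m^{2\delta}$ successes. This proves (16).

*Step 2: descent to $m_*$ tokens.* Let $a\ge0$ and $\theta=\gamma+6\delta-a<1$. Apply (16) and telescope separately over each residue class of $t$ modulo $L$:

$$
\mathbb E\sum_{t<\tau}m_t^{-a}\le\mathbb E\sum_{t<\tau}(\hat m_t-\hat m_{t+L})m_t^{\theta-1}\le L\sum_{j=1}^n\max(j,m_*)^{\theta-1}.
$$

For $a=1-4\delta$ we have $\theta<0$, and the bound is $O(Lm_*^\theta)=o(1)$. This verifies (10). For $a=0$ we obtain $\mathbb E\tau=O(Ln^{\gamma+6\delta})$. By Proposition A.5 and Markov's inequality, w.h.p. fewer than $m_*$ live tokens remain at time $n^{\gamma+7\delta}$.

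*Step 3: the last tokens.* We no longer need good states. Consider a live pair with correlation $c\ge0$ when $m<m_*$. Its two rows of scores are independent and identically distributed given a common Gaussian component. By Cauchy–Schwarz, the pair collides with probability at least $1/m_*$. If it does not collide, its rows order some two live keys differently. This has probability at most $m_*^2\arccos(c)/\pi$.

Use the first bound for $O(\log m_*)$ consecutive collisions. By Lemma A.1(iii), the second bound then makes the remaining failure probabilities sum to at most $1/2$. While $m\ge2$ and all earlier steps are regular, each block of $L$ steps therefore contains a deletion or an irregular step with conditional probability at least

$$
m_*^{-O(\log m_*)}=\exp(-O(\ell^{2/3}))=n^{-o(1)} .
$$

Fewer than $m_*$ deletions are needed, and w.h.p. the first $n^2$ steps are all regular. So w.h.p. a single live token remains after $n^{o(1)}$ further steps, and hence by time $n^{\gamma+\varepsilon}$. From then until time $n^2$, Lemma A.1(i) gives $1-C_{ij}\le2n^{-118}$ for all tokens $i,j$. Lemma 2.3 completes the proof. ∎
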